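\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The seller's dual problem under partial information and short selling constraints: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Dahl's dual problem for a partially informed seller of a claim who faces short selling constraints, in finite discrete time with non-negative prices. Dahl's main theorem identifies this problem with maximizing the expected claim over measures that make the optional projections of the prices martingales or super-martingales. A three-state example shows that the theorem is false as stated. We give one short, self-contained proof of two corrected versions. The first keeps the original dual problem and assumes that the seller observes current prices. The second allows arbitrary partial information and imposes the dual constraint for the bond with respect to the full filtration. Both hold on any probability space, with multipliers in any $L^q$.
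\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the dual of a super-replication problem in discrete time. A seller hedges a claim $B$ using a filtration $(\mc{G}_t)_t$ that may be smaller than the market filtration $(\mc{F}_t)_t$, and some assets cannot be sold short. Dahl~\cite{Dahl} derives a dual problem by the conjugate duality of Rockafellar~\cite{Rockafellar}. The main result there, \cite[Theorem~3.1]{Dahl}, asserts that this dual is equivalent to maximizing $\E_Q[B]$ over the mixed martingale and super-martingale measures $Q$ for the optional projection of the prices.

That assertion cannot be proved at its stated strength, because it is false. In Example~\ref{ex:three}, an arbitrage-free market with three states, the dual problem has value $1$ and the problem over measures has value at most $1/2$. Our main result, Theorem~\ref{thm:main}, proves the equivalence after either one of two corrections:
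\begin{enumerate}
\item[(a)] The dual problem is left as it is, and the prices are assumed to be $(\mc{G}_t)_t$-adapted. This covers observed prices driven by hidden processes, as in \cite[Example~4.5]{Dahl}.
\item[(b)] The information is left completely general, and the dual constraint for the bond is tested on $\mc{F}_t$ instead of $\mc{G}_t$ at the intermediate dates.
\end{enumerate}
By (b), one inequality between the two original optimal values always holds.

The proof compares with the argument in~\cite{Dahl} as follows:
\begin{itemize}
\item A measure gives a dual solution by using the same multiplier $dQ/dP$ at every date. The dual constraints are then the definition of the set of measures.
\item A dual solution gives a measure by the single identity~\eqref{eq:key}. This replaces five claims, their inductions, the conditional Bayes formula and a separate discussion of vanishing densities.
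\item The multipliers must lie in $L^q$, while $dQ/dP$ need not. This point is not addressed in~\cite{Dahl}. Our two lemmas serve only to settle it, and they can be skipped if $\Omega$ is finite or $q=1$.
\end{itemize}
We use no separation theorem, measurable selection theorem or theorem of asset pricing.

Reading the multipliers of a hedging problem as a martingale measure is a standard idea, see King~\cite{King}, and the identification of the last multiplier with $dQ/dP$ is the one made in~\cite{Dahl}. Breytmann et al.~\cite[Theorem~5.3]{BDH} give a related super-martingale formulation on finite scenario trees with observed prices. Martingale conditions on optional projections appear in the no-arbitrage criterion of Kabanov and Stricker~\cite{KS06}.

Two papers come close to the obstruction described here. For finite $\Omega$ and a delay of one step, Dahl~\cite[Theorem~4.2]{DahlDelay} proves only an inequality between a problem over measures and the dual problem, and remarks that the latter lacks an interpretation by martingale measures. Schwab~\cite[Sections~2.3 and~5.1]{Schwab} points out that, when prices are unobserved, restricting the information behind the cash position as well as the risky positions gives a stricter model than that of~\cite{KS06}. Correction~(b) is the dual form of this distinction.

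Our approximation step is a variant of the theorem that equivalent martingale measures with bounded densities are dense in total variation, see Kabanov and Stricker~\cite{KS01} and R\'asonyi~\cite{Rasonyi}. We prove what we need directly. The proof combines the usual backward multiplication of one-period densities with a conditional version of the linear calibration weights of Deville and S\"arndal~\cite{DS}.

Section~\ref{sec:model} sets up the model and the dual problems and proves the lemmas. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:counter} shows that a correction is needed, and Section~\ref{sec:concl} sums up.

\section{The pricing problem and its dual}
\label{sec:model}

We use the model of~\cite{Dahl}. On a probability space $(\Omega,\mc{F},P)$ there are filtrations with $\mc{G}_t\subseteq\mc{F}_t$ for $t=0,\dots,T$, where $T<\infty$, $\mc{G}_0=\{\emptyset,\Omega\}$ and $\mc{G}_T=\mc{F}$. The price process $S=(S_0,\dots,S_N)$ is non-negative and $(\mc{F}_t)_t$-adapted, $S(0)$ is deterministic, and the bond has price $S_0\equiv 1$. The claim is a random variable $B\ge 0$. Short sales are forbidden for the assets in a set $I_1\subseteq\{1,\dots,N\}$.

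The seller minimizes the initial cost $S(0)\cdot H(0)$ over $(\mc{G}_t)_t$-adapted portfolios $H$ such that, almost surely,
\begin{equation}
\label{eq:primal}
\begin{gathered}
S(T)\cdot H(T-1)\ge B,\qquad H_j\ge 0\quad (j\in I_1),\\
S(t)\cdot\big(H(t)-H(t-1)\big)=0\quad (1\le t\le T-1).
\end{gathered}
\end{equation}

For $x,x'\in\R^{N+1}$, write $x\preceq x'$ if $x_j\le x_j'$ for $j\in I_1$ and $x_n=x_n'$ for all other $n\in\{0,\dots,N\}$. Fix $q\in[1,\infty]$ (in~\cite{Dahl}, $q>1$) and put $y^0:=1$. The dual problem \cite[(3)]{Dahl} is
\begin{equation}
\label{eq:D}\tag{D}
\begin{gathered}
\sup\ \E[y^TB]\quad\text{over } y^1,\dots,y^T\in L^q(\Omega,\mc{F},P) \text{ with } y^T\ge 0 \text{ and}\\
\E[\ind_A\,y^{t+1}S(t+1)]\preceq \E[\ind_A\,y^{t}S(t)]\qquad (A\in\mc{G}_t,\ 0\le t\le T-1).
\end{gathered}
\end{equation}
In the notation of~\cite{Dahl}, $y^T=y_1$ and $y^t=y_2^t$ for $0<t<T$. Feasibility includes the integrability of each $y^tS(t)$, and $\sup\emptyset=-\infty$. The index set printed in \cite[(3)]{Dahl} omits the bond. Its equality constraint comes from minimizing the Lagrange function over $H_0$ and is used in \cite[(10)]{Dahl}, so we include it.

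The amended dual problem is
\begin{equation}
\label{eq:Dp}\tag{D$'$}
\begin{gathered}
\text{problem \eqref{eq:D} with the additional constraints}\\
\E[\ind_A\,y^{t+1}]=\E[\ind_A\,y^t]\qquad (A\in\mc{F}_t,\ 1\le t\le T-1).
\end{gathered}
\end{equation}
To interpret it, note that for $1\le t\le T-1$ the bond position enters the Lagrange function through $\E[H_0(t)(y^t-y^{t+1})]$. So \eqref{eq:Dp} arises in place of \eqref{eq:D} when $H_0(t)$ may be $\mc{F}_t$-measurable. The seller then chooses the risky positions from $\mc{G}_t$, and the bank account absorbs their cost at the actual prices. The proofs do not use this interpretation.

\subsection{Two lemmas on truncation}

In this subsection $Q$ is a probability measure on $(\Omega,\mc{F})$, and all limits in $k$ hold $Q$-a.s. The first lemma removes a small event and restores a conditional mean by an affine change of weights.

\begin{lemma}
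\label{lem:one}
Let $\mc{H}\subseteq\mc{A}\subseteq\mc{F}$ be $\sigma$-algebras, let $W\in L^1(\Omega,\mc{A},Q;\R^d)$, and let $A_k\in\mc{A}$ satisfy $\ind_{A_k}\to1$. Then there are events $C_k\in\mc{H}$ and $\mc{A}$-measurable $\varphi_k$ with $\ind_{C_k}\to 1$, $\varphi_k\to1$, $0\le\varphi_k\le 2\cdot\ind_{A_k}$ and
\[
\E_Q[\varphi_kW\mid\mc{H}]=\ind_{C_k}\E_Q[W\mid\mc{H}].
\]
\end{lemma}

\begin{proof}
Put $V:=W/(1+|W|)$. By conditional dominated convergence,
\begin{align*}
\Gamma_k&:=\E_Q[\ind_{A_k}WV^{\top}\mid\mc{H}]\to\Gamma:=\E_Q[WV^{\top}\mid\mc{H}],\\
r_k&:=\E_Q[\ind_{A_k^c}W\mid\mc{H}]\to 0.
\end{align*}
The matrix $\Gamma$ is symmetric and positive semidefinite. The orthogonal projection onto its kernel, $\Pi=\lim_{m\to\infty}(I+m\Gamma)^{-1}$, is $\mc{H}$-measurable, and $\Gamma+\Pi$ is invertible. Since
\[
\E_Q\big[\,|\Pi W|^2/(1+|W|)\mid\mc{H}\big]=\operatorname{tr}(\Pi\Gamma\Pi)=0,
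\]
we have $\Pi W=0$ a.s., and hence $\Pi\Gamma_k=0$ and $\Pi r_k=0$.

Let $C_k\in\mc{H}$ be the event that $\Gamma_k+\Pi$ is invertible and $\theta_k:=(\Gamma_k+\Pi)^{-1}r_k$ has norm at most $1$. Set $\theta_k:=0$ off $C_k$. Then $\ind_{C_k}\to1$ and $\theta_k\to0$. On $C_k$, applying $I-\Pi$ to $(\Gamma_k+\Pi)\theta_k=r_k$ gives $\Gamma_k\theta_k=r_k$. Therefore
\[
\varphi_k:=\ind_{A_k\cap C_k}(1+V\cdot\theta_k)
\]
has the required bounds and limit, and
\[
\E_Q[\varphi_kW\mid\mc{H}]=\ind_{C_k}\big(\E_Q[\ind_{A_k}W\mid\mc{H}]+\Gamma_k\theta_k\big)=\ind_{C_k}\E_Q[W\mid\mc{H}].\qedhere
\]
\end{proof}

The second lemma repeats this along the seller's filtration.

\begin{lemma}
\label{lem:many}
Let $W\in L^1(\Omega,\mc{F},Q;\R^d)$, and let $A_k\in\mc{F}$ satisfy $\ind_{A_k}\to1$. Then for all large $k$ there are $(\mc{G}_t)_t$-adapted processes $D_k\ge0$ with $D_k(0)=1$, $D_k(T)\le 2^T\ind_{A_k}$, $D_k(T)\to1$ and
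\begin{equation}
\label{eq:preserve}
\E_Q[D_k(T)W\mid\mc{G}_t]=D_k(t)\,\E_Q[W\mid\mc{G}_t]\qquad(0\le t\le T).
\end{equation}
\end{lemma}

\begin{proof}
Put $W_t:=\E_Q[W\mid\mc{G}_t]$ and $A_k^T:=A_k$. For $t=T,\dots,1$ in turn, apply Lemma~\ref{lem:one} to $\mc{G}_{t-1}\subseteq\mc{G}_t$, $W_t$ and $(A_k^t)_k$. Call the resulting weights $\varphi_k^t$ and the resulting events $A_k^{t-1}$. As $\mc{G}_0$ is trivial, $A_k^0=\Omega$ for large $k$. For such $k$ let $D_k(t):=\varphi_k^1\cdots\varphi_k^t$, with $D_k(0)=1$. The bound and the limit are immediate. Since $D_k(t-1)$ vanishes off $A_k^{t-1}$,
\[
\E_Q[D_k(t)W_t\mid\mc{G}_{t-1}]=D_k(t-1)\ind_{A_k^{t-1}}W_{t-1}=D_k(t-1)W_{t-1}.
\]
So $(D_k(t)W_t)_t$ is a $Q$-martingale. As $W_T=W$, this gives~\eqref{eq:preserve}.
\end{proof}

\section{The main theorem}
\label{sec:main}

Let $\mc{M}$ be the set denoted $\bar{\mc{M}}^a_{I_1}(S,\mc{G})$ in~\cite{Dahl}. It consists of the probability measures $Q\ll P$ with $\E_Q[S(u)\mid\mc{G}_t]\preceq\E_Q[S(t)\mid\mc{G}_t]$ for $0\le t\le u\le T$. Taking $t=0$ shows that the prices are then $Q$-integrable. By the tower property, a probability measure $Q\ll P$ thus lies in $\mc{M}$ if and only if the prices are $Q$-integrable and
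\begin{equation}
\label{eq:onestep}
\E_Q[\ind_A\,S(t+1)]\preceq\E_Q[\ind_A\,S(t)]\qquad(A\in\mc{G}_t,\ 0\le t\le T-1).
\end{equation}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, with $1\le q\le\infty$, consider either
\begin{enumerate}
\item[\rm(a)] problem \eqref{eq:D}, assuming that $S$ is $(\mc{G}_t)_t$-adapted, or
\item[\rm(b)] problem \eqref{eq:Dp}, with no further assumption.
\end{enumerate}
This problem is equivalent to
\begin{equation}
\label{eq:M}\tag{M}
\sup_{Q\in\mc{M}}\E_Q[B].
\end{equation}
More precisely, the terminal multipliers $y^T$ of its feasible solutions are exactly the densities $dQ/dP$, $Q\in\mc{M}$, that belong to $L^q$, and the two optimal values agree for every claim $B\ge0$.

In particular, by {\rm(b)}, the value of \eqref{eq:M} never exceeds that of \eqref{eq:D}.
\end{theorem}

\begin{proof}
\emph{From measures to multipliers.} Let $Q\in\mc{M}$ have density $z\in L^q$, and take $y^1=\dots=y^T=z$. Since $\mc{G}_0$ is trivial, $S(0)$ is deterministic and $\E[z]=1$, we may also replace $y^0$ by $z$ in~\eqref{eq:D}. The constraints of~\eqref{eq:D} are then~\eqref{eq:onestep}. The additional constraints of~\eqref{eq:Dp} hold trivially.

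\smallskip
\emph{From multipliers to measures.} Let $y$ be feasible and put $z:=y^T\ge0$. Let $\mc{K}_t:=\mc{G}_t$ in case~(a) and $\mc{K}_t:=\mc{F}_t$ in case~(b). In both cases $S(t)$ is $\mc{K}_t$-measurable, and the bond constraints give $\E[z]=1$ and $\E[z\mid\mc{K}_t]=\E[y^t\mid\mc{K}_t]$ for $1\le t\le T$. Hence
\begin{equation}
\label{eq:key}
\E[zS(t)\mid\mc{K}_t]=S(t)\,\E[z\mid\mc{K}_t]=S(t)\,\E[y^t\mid\mc{K}_t]=\E[y^tS(t)\mid\mc{K}_t].
\end{equation}
The first equality holds because $z$ and $S(t)$ are non-negative, and the last because $y^t$ and $y^tS(t)$ are integrable. So $zS(t)$ is integrable. As $\mc{G}_{t-1}\subseteq\mc{G}_t\subseteq\mc{K}_t$, we may replace every $y^t$ by $z$ in~\eqref{eq:D}, treating $y^0$ as before. The result is~\eqref{eq:onestep} for $dQ:=z\,dP$, so $Q\in\mc{M}$.

\smallskip
\emph{Equality of the values.} Since $\E[zB]=\E_Q[B]$, it remains to show that densities outside $L^q$ do not raise the supremum in~\eqref{eq:M}. Let $Q\in\mc{M}$ have density $z$. Apply Lemma~\ref{lem:many} to $W:=(S(0),\dots,S(T))$ and $A_k:=\{z\le k\}$, and put $z_k:=D_k(T)z$. Then $0\le z_k\le 2^T\min(z,k)$ and $z_k\to z$ $P$-a.s. A bond coordinate of~\eqref{eq:preserve} at $t=0$ gives $\E[z_k]=1$, and \eqref{eq:preserve} also gives
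\[
\E_Q\big[D_k(T)\big(S(t+1)-S(t)\big)\mid\mc{G}_t\big]=D_k(t)\,\E_Q[S(t+1)-S(t)\mid\mc{G}_t]\preceq0 .
\]
So $z_k$ is a bounded density of a measure in $\mc{M}$. By Fatou's lemma, $\E_Q[B]\le\liminf_k\E[z_kB]$.
\end{proof}

\begin{remark}
The proof does not need the no-arbitrage assumption of~\cite{Dahl}. The multipliers in~\cite{Dahl} are not required to be adapted, which is why the constant choice in the first step is allowed. Replacing $y^t$ by $\E[y^t\mid\mc{F}_t]$ changes none of the integrals in~\eqref{eq:D} or~\eqref{eq:Dp}, so the theorem also holds with $(\mc{F}_t)_t$-adapted multipliers.
\end{remark}

\section{Unobserved prices}
\label{sec:counter}

Theorem~3.1 of~\cite{Dahl} is case~(a) of Theorem~\ref{thm:main} for arbitrage-free markets, without the assumption that $S$ is $(\mc{G}_t)_t$-adapted. We first show that no condition on the filtrations alone, short of full information at the intermediate dates, can replace this assumption.

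\begin{proposition}
\label{prop:always}
Suppose that, for some $1\le s\le T-1$, there is an event $\Lambda\in\mc{F}_s$ that is not a.s.\ equal to an event of $\mc{G}_s$. Then there are a market with one bounded risky asset and no $(\mc{G}_t)_t$-arbitrage, and a bounded claim, for which the value of \eqref{eq:D} is strictly larger than that of \eqref{eq:M}. This holds for every $q$ and for both $I_1=\emptyset$ and $I_1=\{1\}$.
\end{proposition}

\begin{proof}
Put $X:=\ind_\Lambda-P(\Lambda\mid\mc{G}_s)$. Then $|X|\le1$, $\E[X\mid\mc{G}_s]=0$ and $\E[X^2]>0$. Let $B:=S_1(s):=2+X$, and $S_1(t):=2$ for $t\ne s$.

The total gain of a self-financing $(\mc{G}_t)_t$-adapted portfolio is $hX$, where $h=H_1(s-1)-H_1(s)$ is $\mc{G}_s$-measurable. Since $\E[\ind_{\{|h|\le m\}}hX]=0$ for all $m$, a non-negative gain vanishes a.s. So there is no arbitrage.

We have $P\in\mc{M}$, and $\E_Q[B]\le S_1(0)=2$ for every $Q\in\mc{M}$. Thus \eqref{eq:M} has value~$2$. Now take $y^t:=1$ for $t\le s$ and $y^t:=1+X$ for $t>s$. For $t\le s$, both sides of the constraint in~\eqref{eq:D} equal $P(A)\,(1,2)$. For $t>s$, the two integrands coincide. So $y$ is feasible, and $\E[y^TB]=2+\E[X^2]>2$.
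\end{proof}

The equivalence can fail even when a fully informed trader has no arbitrage.

\begin{example}
\label{ex:three}
Let $T=2$, $N=1$ and $\Omega=\{\omega_1,\omega_2,\omega_3\}$, with the following data.
\[
\begin{array}{c|c|ccc|c}
 & P & S_1(0) & S_1(1) & S_1(2) & B\\ \hline
\omega_1 & 1/2 & 2 & 1 & 1 & 0\\
\omega_2 & 1/4 & 2 & 3 & 2 & 1\\
\omega_3 & 1/4 & 2 & 3 & 4 & 0
\end{array}
\]
Let $(\mc{F}_t)_t$ be generated by $S$, and let $\mc{G}_0=\mc{G}_1=\{\emptyset,\Omega\}$ and $\mc{G}_2=2^\Omega$. Under $P$, the price is an $(\mc{F}_t)_t$-martingale, so neither filtration admits arbitrage. The set $I_1$ may be $\emptyset$ or $\{1\}$.

Take $y^1:=1$ and $y^2:=4\cdot\ind_{\{\omega_2\}}$. Then $\E[y^tS(t)]=(1,2)$ for $t=0,1,2$, so $y$ is feasible for~\eqref{eq:D}, and $\E[y^2B]=1$. This is optimal, because $B\le1$ and every feasible terminal multiplier has mean $1$. On the other hand, $1+2B\le S_1(1)$, so every $Q\in\mc{M}$ satisfies $1+2\E_Q[B]\le\E_Q[S_1(1)]\le2$. Hence
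\[
\text{value of \eqref{eq:M}}\ \le\ \tfrac12\ <\ 1\ =\ \text{value of \eqref{eq:D}}.
\]

The step of~\cite{Dahl} that fails is equation~(9) there. With $dQ=y^T\,dP$, it reads
\[
\E[y^{T-1}S_i(T-1)\mid\mc{G}_{T-1}]=\E[y^{T-1}\mid\mc{G}_{T-1}]\;\E_Q[S_i(T-1)\mid\mc{G}_{T-1}].
\]
For our $y$ and $i=1$, the left side is $2$ and the right side is $3$.

Here it is \eqref{eq:D} that gives the seller's price. The vector $H(1)-H(0)$ is deterministic, and by~\eqref{eq:primal} it is orthogonal to both $(1,1)$ and $(1,3)$. So it is zero, and every hedge costs $S(0)\cdot H(0)=S(2,\omega_2)\cdot H(1)\ge1$. Holding one bond attains this cost without short sales or borrowing. The example therefore also contradicts the price formula of \cite[Theorem~4.3]{Dahl}, which gives at most $1/2$.
\end{example}

\section{Conclusions}
\label{sec:concl}

The passage from dual multipliers to mixed martingale and super-martingale measures rests on the identity~\eqref{eq:key}. It is available when the bond constraint is tested on a filtration to which the prices are adapted. This covers the dual problem of~\cite{Dahl} when prices are observed, and the amended dual under arbitrary partial information. Without either correction, the value of~\eqref{eq:M} is a lower bound for that of~\eqref{eq:D}, and the bound can be strict. We have not studied strong duality between the seller's problem and~\eqref{eq:D} on a general probability space.

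\end{document}
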